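# Critical Depth for Collaborative Deep Learning in Fixed Topology Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents initialize a deep network independently, consensus-based distributed SGD (CDSGD) averages their weights towards zero, and training stalls on a plateau. This paper asks whether a sparser communication graph can shorten the plateau, measured by the first time that some agent achieves a constant decrease in loss. The answer depends on the depth $L$ of the model. With $N$ agents and step size $\alpha$, the fully connected network has a plateau on the scale $N^{(L-2)/2}/\alpha$, with an explicit limit law. A large $D$-dimensional torus is polynomially faster if and only if $L<2+4/D$, and in that case we determine its plateau up to constant factors. Among connected networks with link weights bounded below, the ring is optimal for depths three, four and five when $N$ is large. From depth six onwards, none of them improves on full connectivity. The results hold for stochastic gradients and for bias-free models of any fixed width with smooth odd activations.

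## 1 Introduction

This paper concerns the first phase of decentralized deep learning. In the CDSGD algorithm of Jiang, Balu, Hegde and Sarkar [1], each agent starts from its own parameter vector and combines neighborhood averaging with stochastic gradient steps. Their experiments with the momentum variant show two trends: more agents slow training down, and sparser graphs speed it up. The second trend runs against the usual expectation that better mixing helps.

Independent initialization offers a mechanism for both. The average of many independent weight vectors is close to the origin, which is a degenerate saddle of a deep model. A sparse graph averages slowly, so a small group of agents might learn before its weights are averaged away. We determine when this happens.

**Table 1.** Plateau length for $N=\alpha^{-\beta}$, with logarithms omitted. A dash means that the topology cannot improve on the first row. The same holds below the stated thresholds on $\beta$.

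| Topology | $L=3$ | $L=4$ | $L=5$ | $L\ge6$ |
|---|---|---|---|---|
| Complete graph, expander | $N^{1/2}/\alpha$ | $N/\alpha$ | $N^{3/2}/\alpha$ | $N^{(L-2)/2}/\alpha$ |
| Ring | $\alpha^{-4/3}$ if $\beta>2/3$ | $\alpha^{-2}$ if $\beta>1$ | $\alpha^{-4}$ if $\beta>2$ | – |
| 2D torus | $\alpha^{-2}$ if $\beta>2$ | – | – | – |
| 3D torus | $\alpha^{-4}$ if $\beta>6$ | – | – | – |

**Contribution**: We prove lower bounds on the plateau for general networks, in terms of the return probabilities of the interaction matrix, and matching upper bounds for complete graphs, expanders and large tori below the critical depth. To our knowledge, this is the first proof that removing links can shorten the initial plateau of decentralized training by a polynomial factor in iterations, and the first identification of the depth at which this becomes impossible.

**Related work**: The closest works are Badie-Modiri et al. [2] and Tian et al. [3]. They identify the shrinkage caused by averaging, observe the plateau, and remove it by rescaling the weights. The former measures its growth with $N$, and the latter observes that exchanging fewer weights shortens it. Neither determines its length mathematically. Recent topology-dependent analyses [4, 5] assume a common initialization. Vogels et al. [6] measure a topology by the variance reduction that it achieves, which is close to our Assumption 2. Sparse graphs are also known to save wall-clock time by mitigating stragglers [7].

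For a single agent started at scale $a$, the escape time $a^{-(L-2)}$ and the role of the leading homogeneous polynomial are known [8, 9, 10]. The last part of our proof of Theorem 1 follows that analysis.

Our tools come from semilinear heat equations, whose critical exponents go back to Fujita [11]. The borderline case $(L,D)=(4,2)$ has the scaling of the Allen–Cahn equation with white-noise data [12, 13]. Cutting off the nonlinearity and bounding derivatives by the heat kernel, as in Lemma 1, appears in [13]. The weighted energy in Lemma 4 is due to Giga and Kohn [14]; see [15] for systems. Here it must handle a potential that changes sign and has flat directions, as well as a lattice and gradient noise. Lemma 3 uses the second-moment method for planted models [16].

Section 2 formulates the problem, Section 3 introduces the tools, and Section 4 states the main results. Section 5 compares topologies and Section 6 concludes. Proofs are in the supplementary Section 7.

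## 2 Formulation

As in [1], the $N$ agents share one objective $f=\frac1n\sum_{i=1}^n f^i$ on $\mathbb R^d$. We write $p=L-2$.

**Assumption 1.** There is an integer $L\ge3$ such that:

a) each $f^i$ is $C^\infty$, and $f^i(x)-f^i(0)=O(|x|^L)$ near $0$;

b) $f(x)=f(0)-P(x)+O(|x|^{L+1})$, where $P$ is a homogeneous polynomial of degree $L$ that is positive somewhere;

c) every coordinate is flipped by some change of coordinate signs that leaves all $f^i$ invariant;

d) the initial vectors $x_0^j$ are i.i.d., with independent, symmetric, bounded coordinates and covariance $\Sigma\succ0$.

For example, consider the model $W_L\chi(W_{L-1}\cdots\chi(W_1a))$ with a smooth odd activation satisfying $\chi'(0)=1$, such as $\tanh$ or the identity. With inputs $a_i$ and smooth losses $\ell_i$,
$$P=\langle G,W_L\cdots W_1\rangle,\qquad G=-\tfrac1n\textstyle\sum_i\nabla\ell_i(0)a_i^T .$$
Conditions a) and b) hold whenever $G\ne0$. Condition c) follows by negating the incoming and outgoing weights of a hidden unit. Uniform Xavier initialization satisfies d). The initialization need not be small.

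**Assumption 2.** The interaction matrix $\Pi=(\pi_{jl})$ is symmetric, doubly stochastic and positive semidefinite. It has *dimension at least $D$*, meaning that
$$(\Pi^{2k})_{jj}\le N^{-1}+C_0(k+1)^{-D/2}\qquad\text{for all }j\text{ and all }k\ge0 .$$

The *$D$-dimensional torus* is the periodic grid with equal sides, a fixed weight $\nu\in(0,\frac1{4D}]$ on each link, and the remaining weight on the diagonal. The ring is the case $D=1$.

We let $\alpha\to0$ with $\log N/\log(1/\alpha)\to\beta\in(0,\infty)$. The abbreviation w.h.p. means with probability tending to one. Constants $c,C$ may depend on the losses, the initial law, $D,C_0,\nu$ and $\beta$.

**Definition 1.** For fixed $\delta>0$, the *plateau length* is
$$\tau_\delta=\min\{k\ge1/\alpha:\ \min_j f(x_k^j)\le f(0)-\delta\}.$$

The first $1/\alpha$ iterations are excluded because an initial draw may have low loss by chance. This period is negligible on all the time scales below.

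## 3 Algorithm

### 3.1 Consensus distributed SGD

The update law of [1] is
$$x^j_{k+1}=\sum_l\pi_{jl}x_k^l-\alpha g_{j,k}(x_k^j),\qquad g_{j,k}=\nabla f^{i(j,k)}.\tag{1}$$
The samples $i(j,k)$ are uniform, mutually independent and independent of the initialization. Mini-batches are covered by treating a batch as one sample, and $n=1$ gives exact gradients.

### 3.2 Tools for plateau analysis

Write $\mathbf x_k=(x_k^j)_j$ and $M_k=\|\mathbf x_k\|_\infty=\max_j|x_k^j|$. We only consider iterations up to $\alpha^{-2}N^{p/2}$. Define
$$H_k=(k+1)^{-D/4}+N^{-1/2},\qquad \Gamma_K=\alpha(\log N)^{p/2}\sum_{k<K}H_k^p .$$
The rows of $\Pi^k$ have Euclidean norm at most $CH_k$. Thus $H_k$ bounds the typical weight under pure averaging, and $\Gamma_K$ bounds the accumulated curvature of the loss.

**Lemma 1.** *There is $c_1>0$ such that, if $\Gamma_K\le c_1$, then w.h.p., for all $k\le K$,*
$$M_k\le CH_k\sqrt{\log N},\qquad\|\mathbf x_k-\Pi^k\mathbf x_0\|_\infty\le C\Gamma_KH_k\sqrt{\log N}.$$

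The second bound decays with $k$, because the early gradient steps are themselves averaged away. The next lemma replaces the stochastic gradient by $-\nabla P$.

**Lemma 2.** *W.h.p., for all $s<k$ and all $m\in[1/N,1]$ such that $M_r\le m$ for $s\le r<k$,*
$$\Big\|\mathbf x_k-\Pi^{k-s}\mathbf x_s-\alpha\sum_{r=s}^{k-1}\Pi^{k-1-r}\nabla P(\mathbf x_r)\Big\|_\infty\le C\big(1+\alpha(k-s)m^p\big)m^{3/2}.$$

## 4 Main Results

We first record standard examples of Assumption 2.

**Proposition 1** (Network dimension). *Networks with spectral gap bounded below have dimension at least $D$ for every $D$. The $D$-dimensional torus has dimension at least $D$. Connected networks whose link weights are at least a fixed $\pi_{\min}>0$ have dimension at least $1$.*

The two regimes are separated by
$$\beta_*=\frac{2D}{4-pD}\ \text{ if }L<2+\frac4D,\qquad\beta_*=\infty\ \text{ otherwise}.$$
Let $\mathcal T(z)\in(0,\infty]$ be the blow-up time of $\dot z=\nabla P(z)$ started at $z$. It is finite whenever $P(z)>0$. Let $Z\sim\mathcal N(0,\Sigma)$.

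**Theorem 1** (Plateau of CDSGD, mixing case). *Let Assumptions 1 and 2 hold, and let $\beta<\beta_*$.*

*a) For all $\delta,t>0$,*
$$\limsup\ \mathbb P\big(\tau_\delta\le tN^{p/2}/\alpha\big)\le\mathbb P(\mathcal T(Z)\le t).$$

*b) If also $\beta<D/2$, or if the gradients are exact, then for every sufficiently small fixed $\delta$,*
$$\alpha N^{-p/2}\tau_\delta\longrightarrow\mathcal T(Z)\quad\text{in distribution on }[0,\infty].$$

By Proposition 1, part b) applies to complete graphs and expanders for every $L$ and $\beta$. Part a) therefore says that no network in this regime is asymptotically faster than the complete graph, even by a constant factor.

**Theorem 2** (Plateau of CDSGD, local escape case). *Let Assumptions 1 and 2 hold, and let $\beta>\beta_*$. Put*
$$K_*=\big(\alpha(\log N)^{p/2}\big)^{-4/(4-pD)} .$$

*a) For every $\delta>0$, w.h.p. $\tau_\delta\ge cK_*$.*

*b) On the $D$-dimensional torus, for every sufficiently small fixed $\delta$, w.h.p. $\tau_\delta\le CK_*$.*

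*Remark 1.* On a large torus, escape occurs in each prescribed cube of side $\lceil K_*\log N\rceil$ w.h.p., after adjusting $\delta$ and $C$. Indeed, close the cube into a torus. Its exponent is $2\beta_*$, so Theorem 2 applies. An agent chosen uniformly among those that succeed by time $CK_*$ has a uniform position. W.h.p. it is more than $CK_*+1$ links from the faces, and then its trajectory up to that time is the same in both networks.

## 5 Effect of Network Size and Topology

Taking $D=1$ in Proposition 1 and the two theorems gives the following comparison.

**Corollary 1** (Critical depth six). *Consider connected networks with link weights bounded below.*

*a) If $L\ge6$, or if $L\le5$ and $\beta<2/(6-L)$, none is asymptotically faster than the complete graph, in the sense of Theorem 1 a).*

*b) If $L\le5$ and $\beta>2/(6-L)$, then for small fixed $\delta$ the ring has, w.h.p.,*
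$$\tau_\delta=\Theta\Big(\big(\alpha(\log N)^{(L-2)/2}\big)^{-4/(6-L)}\Big).$$
*This is optimal in the class up to a constant. It is shorter than the plateau of the complete graph by a factor of at least $N^{\frac{L-2}2\left(1-\frac{2}{(6-L)\beta}\right)-o(1)}$.*

Thus adding agents keeps lengthening the plateau of a complete graph, whereas the plateau of a ring stops growing at depths up to five. On a torus, the condition $\beta>\beta_*$ says that the relaxation time $N^{2/D}$ exceeds $N^{p/2}/\alpha$ polynomially. The sparse network wins by escaping before it has mixed.

## 6 Conclusion and Future Work

Under independent initialization, a $D$-dimensional topology can shorten the plateau of CDSGD exactly when $L<2+4/D$.

Our lower bounds show that no agent succeeds earlier. Theorem 2 b), however, concerns only the first successful agents, and does not show that their models spread or reach consensus. The assumptions also exclude the ReLU networks and momentum used in the experiments of [1], so we do not claim to explain those experiments. Further directions include: (i) the average loss after local escape; (ii) biases and non-odd activations; and (iii) the boundary $\beta=\beta_*$, and Theorem 1 b) for stochastic gradients with $D/2\le\beta<\beta_*$.

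## References

[1] Z. Jiang, A. Balu, C. Hegde, S. Sarkar. Collaborative deep learning in fixed topology networks. arXiv:1706.07880.

[2] A. Badie-Modiri, C. Boldrini, L. Valerio, J. Kertész, M. Karsai. Initialisation and network effects in decentralised federated learning. arXiv:2403.15855.

[3] Y. Tian, Z. Al-Ars, M. Kitsak, P. Hofstee. Vanishing variance problem in fully decentralized neural-network systems. arXiv:2404.04616.

[4] Y. Takezawa, A. Koloskova, S. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154.

[5] G. Li et al. How communication shapes convergence and generalization in decentralized training: a feature learning perspective. arXiv:2612.37375.

[6] T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: the role of the topology in decentralized learning. arXiv:2206.03093.

[7] G. Neglia, C. Xu, D. Towsley, G. Calbi. Decentralized gradient methods: does topology matter? arXiv:2002.12688.

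[8] A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.

[9] A. Kumar, J. Haupt. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. arXiv:2502.15952.

[10] D. Rawal, M. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288.

[11] H. Fujita. On the blowing up of solutions of the Cauchy problem for $u_t=\Delta u+u^{1+\alpha}$. J. Fac. Sci. Univ. Tokyo 13, 1966.

[12] S. Gabriel, T. Rosati, N. Zygouras. The Allen–Cahn equation with weakly critical random initial datum. arXiv:2311.04628.

[13] B. Castillo, A. Dunlap. McKean–Vlasov limits of scaling-critical reaction-diffusion equations with random initial data. arXiv:2509.06260.

[14] Y. Giga, R. Kohn. Characterizing blowup using similarity variables. Indiana Univ. Math. J. 36, 1987.

[15] E. Zhanpeisov. Blow-up rate of sign-changing solutions to nonlinear parabolic systems. arXiv:2012.06786.

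[16] L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. Ann. Statist. 38, 2010.

[17] G. Lawler, V. Limic. *Random Walk: A Modern Introduction.* Cambridge University Press, 2010.

## 7 Supplementary Materials

### 7.1 Proofs of the auxiliary results

**Proof of Proposition 1.** Let $\varphi=\Pi^ke_j-N^{-1}\mathbf 1$ and $v_k=\|\varphi\|_2^2=(\Pi^{2k})_{jj}-1/N$. The first claim follows from $v_k\le\lambda_2^{2k}$, where $\lambda_2$ is the second eigenvalue of $\Pi$. On the torus, Fourier expansion gives, for $k\ge1$,
$$v_k\le N^{-1}\sum_{q\in\mathbb Z^D\setminus0}e^{-ck|q|^2N^{-2/D}}\le Ck^{-D/2}.$$

The last claim is Nash's argument. Since $\Pi\succeq0$, we have $v_k-v_{k+1}\ge\varphi^T(I-\Pi)\varphi$. Telescope $\varphi|\varphi|$ along a simple path from a maximizer of $|\varphi|$ to a vertex of opposite sign. Cauchy–Schwarz gives
$$\|\varphi\|_\infty^2\le2\sqrt{v_k(v_k-v_{k+1})/\pi_{\min}} .$$
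Also $v_k\le2\|\varphi\|_\infty$. Hence $v_k-v_{k+1}\ge\pi_{\min}v_k^3/64$, so $v_k\le C(k+1)^{-1/2}$. ∎

**Proof of Lemma 1.** Let $r_0$ bound $|x_0^j|$, and set $\rho_k=\min\{r_0+1,\ C_1H_k\sqrt{\log N}\}$, with $C_1$ chosen below. Define the *clipped iteration* $\tilde{\mathbf x}_k$ by (1), with the argument of $g_{j,k}$ projected onto the ball of radius $\rho_k$.

Its gradient step has size at most $C\alpha\rho_k^{p+1}$ and Lipschitz constant at most $B_k=C\alpha\rho_k^p$. Put $B=\sum_{k<K}B_k\le CC_1^p\Gamma_K$. We will choose $c_1$ so that $B\le1$.

Let $U_{s,k}=\prod_{r=s}^{k-1}(\Pi+B_rI)$. Let $\mathbf e_k$ be the difference of two clipped trajectories that use the same samples from time $s$ onwards. With $|\cdot|$ taken agent by agent, induction gives
$$|\mathbf e_k|\le U_{s,k}|\mathbf e_s|,\qquad|\mathbf e_k-\Pi^{k-s}\mathbf e_s|\le(U_{s,k}-\Pi^{k-s})|\mathbf e_s|.\tag{2}$$
Entrywise, $U_{s,k}\le\sum_{r=0}^{k-s}\frac{B^r}{r!}\Pi^{k-s-r}$. Moreover $H_{k-r}\le(r+1)^{D/4}H_k$. So, with $C$ independent of $C_1$:

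- the rows of $U_{s,k}$ have sum at most $e$ and Euclidean norm at most $CH_{k-s}$;
- the rows of $U_{0,k}-\Pi^k$ have sum at most $2B$ and Euclidean norm at most $CBH_k$.

Condition on the samples. Each sign change in Assumption 1 c), applied to all agents, commutes with the clipped iteration and preserves the initial law. Thus $\tilde x_k^j$ has mean zero.

McDiarmid's inequality states that a function of independent variables with bounded differences $d_l$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum d_l^2)$. Apply it to each coordinate, and take a union bound over the polynomially many pairs $(j,k)$. W.h.p.,
$$\|\tilde{\mathbf x}_k\|_\infty\le C'H_k\sqrt{\log N},\qquad\|\tilde{\mathbf x}_k-\Pi^k\mathbf x_0\|_\infty\le C'BH_k\sqrt{\log N},$$
with $C'$ independent of $C_1$. Deterministically, $\|\tilde{\mathbf x}_k\|_\infty\le r_0+CB$. Take $C_1=C'$ and then $c_1$ small. On this event clipping never occurs, so $\tilde{\mathbf x}_k=\mathbf x_k$ for $k\le K$. ∎

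**Proof of Lemma 2.** It suffices to consider dyadic $m$. Replacing $-\nabla f$ by $\nabla P$ costs at most $C\alpha(k-s)m^{p+2}$.

Let $\xi_r^j=g_{j,r}(x_r^j)-\nabla f(x_r^j)$. For fixed $s,k,j,m$, the terms $(\Pi^{k-1-r}\boldsymbol\xi_r)^j\mathbf 1\{M_r\le m\}$ are martingale differences bounded by $Cm^{p+1}$. By Azuma's inequality, their sum is at most $m^{p+1}\sqrt{k-s}\log N$, except with probability $Ce^{-c\log^2N}$. This permits a union bound. After multiplication by $\alpha$, the bound equals
$$\big(\alpha(k-s)m^p\big)^{1/2}\,m^{1+p/2}\sqrt\alpha\log N .$$
The claim follows because $p\ge1$ and $\sqrt\alpha\log N\to0$. ∎

### 7.2 Proof in the mixing case

**The limiting equation.** For $\dot z=\nabla P(z)$ and $\theta=z/|z|$, homogeneity gives
$$\tfrac{d}{dt}|z|=LP(\theta)|z|^{p+1},\qquad\dot\theta=|z|^p\,\nabla_{\rm sphere}P(\theta).$$
Hence $P(\theta)$ is nondecreasing. Once $P(\theta)\ge q>0$, blow-up occurs within time $(pLq|z|^p)^{-1}$.

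Conversely, blow-up forces $P(\theta)>0$ eventually and $\int|z|^pdt=\infty$. Then $P(\theta)$ converges to a positive critical value of $P$ on the sphere. A polynomial has finitely many such values; let $\mu$ be the smallest. These facts and continuous dependence on the initial point show that $\mathcal T:\mathbb R^d\to(0,\infty]$ is continuous.

We will use the following comparison. Suppose that $|z(t)|\le m/2$ on $[0,\alpha K]$, where $m\ge1/N$ and $\alpha Km^p\le C'$. Suppose also that $\max_j|x_s^j-z(0)|\le\eta m$. Since $\Pi$ fixes constant vectors, Lemma 2 and the discrete Gronwall inequality give
$$\max_j|x_{s+k}^j-z(\alpha k)|\le C(\eta+\sqrt m)\,m\qquad(k\le K).\tag{3}$$
Here $C$ depends on $C'$, and $\eta+\sqrt m$ must be small enough that the right side is below $m/2$. The bound $M_{s+k}\le m$ needed for Lemma 2 then holds inductively.

**Step 1: the network mixes first.** Assumption 2 gives $\lambda_2^{2k}\le\operatorname{tr}\Pi^{2k}-1\le C_0N(k+1)^{-D/2}$. Hence $1-\lambda_2\ge cN^{-2/D}$. For $K_1=\lceil N^{2/D}\log^2N\rceil$, we get $\lambda_2^{K_1}\le e^{-c\log^2N}$.

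Since $\beta<\beta_*$, we have $\alpha N^{2/D-p/2}\le\alpha^c$. Therefore $K_1=o(N^{p/2}/\alpha)$ and
$$\Gamma_{K_1}\le\alpha(1+N^{2/D-p/2})(\log N)^C\le\alpha^{c'} .$$
Put $Z_N=N^{-1/2}\sum_jx_0^j$. Lemma 1 gives, w.h.p.,
$$\max_j|\sqrt N\,x^j_{K_1}-Z_N|=o(1),\qquad M_k=o(1)\ \text{ uniformly for }1/\alpha\le k\le K_1 .$$
By the central limit theorem, $Z_N$ converges in law to $Z$. By the extended continuous mapping theorem, it suffices to consider sequences of outcomes that satisfy Lemmas 1 and 2 and have $Z_N\to z$. We bound the lower and upper limits of $\alpha N^{-p/2}\tau_\delta$ along such a sequence.

**Step 2: lower bound.** Fix $0<t<\mathcal T(z)$. By homogeneity and (3), with $m$ a large multiple of $N^{-1/2}$,
$$\max_j\big|\sqrt N\,x^j_{K_1+k}-z(\alpha kN^{-p/2})\big|\to0\quad\text{uniformly for }k\le tN^{p/2}/\alpha .\tag{4}$$
All losses remain $f(0)+o(1)$ during this period. Thus $\liminf\alpha N^{-p/2}\tau_\delta\ge\mathcal T(z)$, which proves a).

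**Step 3: upper bound.** Let $\mathcal T(z)<\infty$, and take $t$ so close to $\mathcal T(z)$ that $P(\theta(t))>3\mu/4$. Divide the iterations after the period (4) into blocks. At the start of block $r$, let $\bar x$ be the network mean, $a_r=|\bar x|$ and $q_r=P(\bar x/a_r)$. The block has length $\lceil c_2/(\alpha a_r^p)\rceil$, where $c_2$ is so small that the solution of $\dot z=\nabla P(z)$ from $\bar x$ has norm at most $2a_r$ throughout. Stop when $a_r\ge\varepsilon$, a small constant.

We prove by induction that, at the start of each block,
$$q_r\ge\mu/2,\qquad\max_j|x^j-\bar x|\le Ca_r^{3/2}.\tag{5}$$
Given (5), apply (3) with $m=4a_r$. The iterates stay below $4a_r$ in norm, and
$$(1+c)a_r\le a_{r+1}\le3a_r,\qquad q_{r+1}\ge q_r-C\sqrt{a_r}.$$
The total decrease of $q_r$ is at most $C\sqrt\varepsilon\le\mu/4$. The disagreement bound, including for $r=0$, is obtained with a constant independent of $r$ as follows.

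- If $\beta<D/2$, then $\alpha K_1\to0$. Apply Lemma 2 to the $K_1$ iterations preceding block $r$, with $m=4a_r$. The term involving $\Pi^{K_1}$ is constant across agents up to $e^{-c\log^2N}$. The remaining terms are at most $C\alpha K_1m^{p+1}+Cm^{3/2}$.
- With exact gradients, one iteration multiplies the Euclidean disagreement by at most $\lambda_2+C\alpha M_k^p$. Over the period (4), the product of these factors is at most $\exp(-\alpha^{-c})$. Each of the subsequent $O(\log N)$ blocks contributes at most a constant factor.

When we stop, $\varepsilon\le a_r\le3\varepsilon$. By (5), every agent then has loss at most $f(0)-\mu\varepsilon^L/4$. The total length of the blocks is at most $C/(\alpha a_0^p)\le C|z(t)|^{-p}N^{p/2}/\alpha$. Letting $t\uparrow\mathcal T(z)$ gives $\limsup\alpha N^{-p/2}\tau_\delta\le\mathcal T(z)$ for $\delta\le\mu\varepsilon^L/4$. This proves Theorem 1. ∎

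### 7.3 Proof in the local escape case

Now $pD<4$ and $K_*^{D/2}=N^{\beta_*/\beta+o(1)}=o(N)$. Hence $H_k\le2(k+1)^{-D/4}$ for $k\le2K_*$, and for fixed $\zeta\in(0,1)$,
$$\Gamma_{\lceil\zeta K_*\rceil}\le C\zeta^{1-pD/4}.\tag{6}$$
For small $\zeta$, Lemma 1 gives $M_k=o(1)$ on $1/\alpha\le k\le\zeta K_*$. This proves Theorem 2 a).

For b), we find a region of nearly equal weights and then show that it forces escape. Fix a unit vector $\theta$ with $P(\theta)>0$. For constants $\zeta,\omega\in(0,1)$, set
$$k_0=\lceil\zeta K_*\rceil,\qquad b=\omega K_*^{-D/4}\sqrt{\log N},\qquad\kappa=\alpha b^p=\omega^p/K_* .$$
Place the agents periodically in $\mathbb R^D$, at the centers $y_j$ of cubic cells of side $\sqrt{\kappa/\nu}$. Define
$$X(t,y)=b^{-1}x^j_{k_0+\lfloor t/\kappa\rfloor}\quad\text{for }y\text{ in the cell of agent }j .$$

**Lemma 3.** *For every $\eta>0$ there are constants $\zeta,\omega$ and $A\ge1$, and deterministic $\eta$-Lipschitz functions $\psi=\psi_\alpha$ with $|\psi|\le A$ and $|\psi(0)-\theta|\le\eta$, such that w.h.p., after some translation of the torus,*
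$$\|X(0)\|_\infty\le A,\qquad\int e^{-|y|}|X(0,y)-\psi(y)|\,dy\le(\log N)^{-1/4}.\tag{7}$$

*Proof.* Let $\phi_j=(1-|y_j|/R)_+$, using distance on the torus. Define a law $\mathbb Q$ by giving each $x_0^j$, independently, the density
$$1+b\phi_j\langle\Sigma^{-1}\theta,x\rangle$$
relative to its original law. This density is positive for small $\alpha$, and $\mathbb E_{\mathbb Q}x_0^j=b\phi_j\theta$. The samples keep their law. Let $\psi$ be the multilinear interpolation of $b^{-1}\mathbb E_{\mathbb Q}\tilde x^j_{k_0}$, where $\tilde{\mathbf x}$ is the clipped iteration.

The laws associated with two profiles $\phi,\phi'$ can be coupled so that the initial vectors of agent $j$ differ with probability at most $Cb|\phi_j-\phi_j'|$. We combine this with the row-sum bounds following (2).

Taking $\phi'$ to be a one-link shift of $\phi$, and using translation invariance, shows that $\psi$ is $C/R$-Lipschitz. Taking $\phi'=0$ gives $|\psi|\le C$ and
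$$|\psi(0)-\theta|\le|(\Pi^{k_0}\phi)_0-1|+CB\le C/R+C\zeta^{1-pD/4}.$$
Here we used (6) and the fact that the random walk has mean displacement at most $C\sqrt{\kappa k_0}\le C$. These constants do not depend on $\omega$. Fix $R$ large and $\zeta$ small to meet the requirements on $\psi$.

Next we bound fluctuations under $\mathbb Q$. Changing the sample $i(l,s)$ changes $\tilde x^l_{s+1}$ by at most $C\alpha\rho_s^{p+1}$. The Efron–Stein inequality bounds a variance by the sum of the squared bounded differences. With (2), it gives
$$\operatorname{Var}_{\mathbb Q}\tilde x^j_{k_0}\le CH_{k_0}^2+C\alpha^2\sum_{s<k_0}\rho_s^{2p+2}H_{k_0-1-s}^2\le CH_{k_0}^2(1+\alpha\log N).$$
The last step uses $H_sH_{k_0-1-s}\le CH_{k_0}$ and $\alpha\sum_s\rho_s^{2p}\le C$. Since $H_{k_0}^2=O(b^2/\log N)$, Markov's inequality shows that the clipped field satisfies the integral bound in (7) with $\mathbb Q$-probability $1-o(1)$.

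Finally, choose $J=N^{1-\beta_*/\beta+o(1)}$ translates of $\phi$ with disjoint supports. Under the original law $\mathbb P$, their likelihood ratios $\mathcal L_1,\dots,\mathcal L_J$ are independent with mean one, and
$$\mathbb E\mathcal L_1^2\le\exp(Cb^2R^D\kappa^{-D/2})=N^{CR^D\omega^{2-pD/2}}.$$
Fix $\omega$ so small that this is $o(J)$. Then $J^{-1}\sum_r\mathcal L_r\to1$ in $L^2(\mathbb P)$. So the mixture of the $J$ tilted laws is within $o(1)$ of $\mathbb P$ in total variation.

The event that some translate satisfies the integral bound has probability $1-o(1)$ under each tilted law, and hence under $\mathbb P$. Lemma 1 and its proof remove the clipping and give $\|X(0)\|_\infty\le A:=C\zeta^{-D/4}/\omega$. ∎

**Lemma 4.** *There are constants $\eta,S>0$ such that, for every $A$, some $\delta_0>0$ has the following property. If the conclusions of Lemmas 2 and 3 hold and $\alpha$ is small, then $f(x_k^j)\le f(0)-\delta_0$ for some $j$ and some $k\in[k_0,k_0+S/\kappa]$.*

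*Proof.* Write $M(t)=\|X(t)\|_\infty$, and define
$$u(t)=e^{t\Delta}X(0)+\int_0^te^{(t-s)\Delta}\nabla P(X(s))\,ds .$$
With $d\gamma=(4\pi)^{-D/2}e^{-|y|^2/4}dy$, the Giga–Kohn energy is
$$E(w)=\int\Big(\frac{|\nabla w|^2}2+\frac{|w|^2}{2p}-P(w)\Big)d\gamma .$$
Its first and last terms are a localized form of the Lyapunov function $\sum_jf(x^j)+\frac1{2\alpha}\|\mathbf x\|^2_{I-\Pi}$ of [1]. For a center $y_0$ and a terminal time $T$, put
$$w(\sigma,y)=(T-t)^{1/p}\,u\big(t,\,y_0+y\sqrt{T-t}\big),\qquad\sigma=-\log(T-t).$$
We choose constants in the order $S,\eta,s_0,\Lambda,\varepsilon$.

**Step 1: the initial energy is negative.** Choose $S\ge2$ such that
$$E(s^{1/p}\theta)=s^{2/p}\big(\tfrac1{2p}-sP(\theta)\big)\le-3\qquad\text{for }s\ge S-1 .$$
Choose $\eta$ so that $E(s^{1/p}v(\sqrt s\,\cdot))\le-2$ whenever $s\in[S-1,S]$, $v$ is $3\eta$-Lipschitz and $|v(0)-\theta|\le3\eta$.

We have $M(t+\kappa)\le M(t)+C\kappa M(t)^{p+1}$ while $bM(t)\le1$. Hence $M\le2A$ on $[0,4s_0]$ for a small constant $s_0\le\frac1{4D}$. The integral term in $u(s_0)$ then has $C^1$ norm at most $CA^{p+1}\sqrt{s_0}$, which we make at most $\eta$. Its sum with $e^{s_0\Delta}\psi$ is a function $v$ as above. By (7), the remainder $e^{s_0\Delta}(X(0)-\psi)$ is bounded in $C^1$ and tends to zero locally in $C^1$.

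Let $\sigma_0$ correspond to $t=s_0$. For small $\alpha$, we conclude that
$$E(w(\sigma_0))\le-1\qquad\text{when }(y_0,T)=(0,S).\tag{8}$$
Since $u(s_0)$ is bounded in $C^1$, there is also a constant $E_0\ge1$ with $E(w(\sigma_0))\le E_0-1$ for all $y_0$ and all $T\in[4s_0,S]$.

**Step 2: a bootstrap for the growth rate.** Let $T_e$ be the smaller of $S$ and the first time at which $M(t)>\varepsilon/b$. As $b\to0$, we have $T_e>4s_0$. We claim that
$$F(T):=\sup_{0\le t<T}(T-t)^{1/p}M(t)\le\Lambda\qquad\text{for all }T\le T_e,\tag{9}$$
where $\Lambda\ge4AS^{1/p}$ is a large constant. The function $F$ is continuous, and $F(4s_0)\le\Lambda/2$. It suffices to show that $F(T)\le\Lambda$ implies $F(T)\le\Lambda/2$ for $T\in[4s_0,T_e]$.

Assume $F(T)\le\Lambda$. On $[0,T)$ we have
$$M(t)\le m(t):=\min\{\varepsilon/b,\ \Lambda(T-t)^{-1/p}\},\qquad m(t)\ge1,\qquad\int_0^tm^{p+1}\le C_\Lambda m(t).$$
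We first show that
$$\|X(t)-u(t)\|_\infty\le C_\Lambda\,m(t)\sqrt{b\,m(t)}\qquad(s_0\le t<T).\tag{10}$$

Split $[0,t]$ into the intervals on which $m\in(2^{-r-1}m(t),2^{-r}m(t)]$, for $r\ge0$. The $r$-th has length at most $\Lambda^p(2^{-r-1}m(t))^{-p}$. Apply Lemma 2 on each interval and sum the resulting geometric series, using that $\Pi$ contracts the sup norm. This shows that $X$ obeys the discrete Duhamel formula with forcing $\nabla P(X)$, up to the error in (10).

It remains to compare kernels. By the local central limit theorem [17, Theorem 2.1.1], the $k$-step law of the lazy walk on $\mathbb Z^D$, spread over cells, is within $C/\sqrt k$ in $L^1$ of the corresponding Gaussian. Thus, for bounded $v$ that are constant on cells,
$$\|\Pi^kv-e^{s\Delta}v\|_\infty\le C(k+1)^{-1/2}\|v\|_\infty\qquad\text{if }s\ge0,\ |s-k\kappa|\le2\kappa .$$
The two Duhamel formulas therefore differ by at most
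$$CA\sqrt{\kappa/s_0}+C\sqrt\kappa\int_0^t\frac{m(s)^{p+1}}{\sqrt{t-s}}\,ds\le C_\Lambda\sqrt\kappa\,m(t)^{1+p/2},$$
where we split the integral at $t-s=m(t)^{-p}$. Since $\kappa m^p=\alpha(bm)^p\le bm$, this proves (10). For small $\varepsilon$ it also gives $|u|\le2m$.

**Step 3: energy estimates.** For $\sigma\ge\sigma_0$,
$$w_\sigma=\Delta w-\tfrac12y\cdot\nabla w-\tfrac1pw+\nabla P(w)+h,\qquad h=(T-t)^{1+1/p}\big(\nabla P(X)-\nabla P(u)\big).$$
Let $\sigma_c$ correspond to the time at which the two terms defining $m$ agree. By (10),
$$\|h(\sigma)\|_\infty\le C_\Lambda\sqrt\varepsilon\,e^{-|\sigma-\sigma_c|/(2p)}.$$
Take $\varepsilon$ so small that $\|h\|_\infty\le1$ and $\int\|h\|_\infty^2d\sigma\le1$.

Norms without subscripts are now in $L^2(\gamma)$. The forcing of $u$ is bounded, so $u$ is uniformly locally in $W^{2,1}_q$ for every $q<\infty$. This justifies differentiating and integrating by parts:
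$$\tfrac{d}{d\sigma}E=-\|w_\sigma\|^2+\langle w_\sigma,h\rangle\le-\tfrac12\|w_\sigma\|^2+\tfrac12\|h\|^2 .$$
As $u$ is bounded up to time $T$, we have $w\to0$ uniformly as $\sigma\to\infty$, so $\liminf E\ge0$. Consequently,
$$E(w(\sigma_0))\ge-\tfrac12,\qquad E\le E_0,\qquad\int_{\sigma_0}^\infty\|w_\sigma\|^2d\sigma\le2E_0 .\tag{11}$$

Test the equation against $w$ and use Euler's identity $w\cdot\nabla P(w)=LP(w)$:
$$\langle w,w_\sigma\rangle=-LE+\tfrac p2\|\nabla w\|^2+\tfrac12\|w\|^2+\langle w,h\rangle .$$
This identity needs no sign condition on $P$. It yields $\|w\|^2\le4LE_0+4(\|w_\sigma\|+1)^2$ for almost every $\sigma$.

By (11), every unit interval contains such a $\sigma$ with $\|w_\sigma\|^2\le2E_0$, and $\|w\|$ varies by at most $\sqrt{2E_0}$ on the interval. Hence $\|w(\sigma)\|\le C\sqrt{E_0}$ for all $\sigma\ge\sigma_0$ and all centers $y_0$. This bound does not depend on $\Lambda$.

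**Step 4: closing the bootstrap.** Put $\vartheta=\Lambda^{-4(p+1)/(D+4)}$, with $\Lambda$ so large that $\vartheta S\le s_0$. For $t\in[2s_0,T)$, apply Duhamel's formula from $t'=t-\vartheta(T-t)\ge s_0$.

The heat kernel at time $t-t'$ is at most $(2/\vartheta)^{D/2}$ times the kernel at time $T-t'$. Cauchy–Schwarz, Step 3 and (10) therefore give
$$(T-t)^{1/p}M(t)\le C\sqrt{E_0}\,\vartheta^{-D/4}+C\vartheta\Lambda^{p+1}+C_\Lambda\sqrt\varepsilon\le C\sqrt{E_0}\,\Lambda^{\frac{D(p+1)}{D+4}}+C_\Lambda\sqrt\varepsilon .$$
The exponent of $\Lambda$ is below one precisely because $pD<4$. Taking $\Lambda$ large and then $\varepsilon$ small makes the right side at most $\Lambda/2$. For $t\le2s_0$, the same bound follows from $M\le2A$. This proves (9).

If $T_e=S$, then (11) with $(y_0,T)=(0,S)$ contradicts (8). Hence $T_e<S$ and $M(T_e)>m_e:=\varepsilon/b$.

**Step 5: the loss decreases.** Take $T=T_e$, $t_1=T_e-(2\Lambda/m_e)^p$ and $t_2=T_e-\kappa$. For small $\alpha$ we have $s_0<t_1<t_2$. By (9), $M(t_1)\le m_e/2$. By the one-step bound in Step 1, $M(t_2)\ge(1-C\alpha)m_e$. Thus (10) gives
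$$\|u(t_2)\|_\infty^2-\|u(t_1)\|_\infty^2\ge m_e^2/2 .$$
Let $P_+$ be the maximum of $\max\{P(X),0\}$ over $[t_1,t_2]\times\mathbb R^D$. On this set,
$$(\partial_t-\Delta)|u|^2\le2u\cdot\nabla P(X)\le2LP_++C_\Lambda\sqrt\varepsilon\,m_e^L .$$
The maximum principle gives
$$m_e^2/2\le(2\Lambda/m_e)^p\big(2LP_++C_\Lambda\sqrt\varepsilon\,m_e^L\big).$$
For small $\varepsilon$, it follows that $P_+\ge c_\Lambda m_e^L$, where $c_\Lambda=(8L(2\Lambda)^p)^{-1}$. In the original variables, some iterate has $|x_k^j|\le\varepsilon$ and $P(x_k^j)\ge c_\Lambda\varepsilon^L$. By Assumption 1 b),
$$f(x_k^j)\le f(0)-c_\Lambda\varepsilon^L+C\varepsilon^{L+1}\le f(0)-\tfrac12c_\Lambda\varepsilon^L .$$
This proves the lemma with $\delta_0=c_\Lambda\varepsilon^L/2$. ∎

**Proof of Theorem 2 b).** Take $\eta,S$ from Lemma 4, then $\zeta,\omega,A$ from Lemma 3, and then $\delta_0$ from Lemma 4. For small $\alpha$ we have $k_0\ge1/\alpha$. Hence, for every $\delta\le\delta_0$, w.h.p.
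$$\tau_\delta\le k_0+S/\kappa\le(1+S\omega^{-p})K_* .\qquad∎$$
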